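\documentclass[a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\wh{\widehat}
\def\bB{\mathbf{B}}
\def\bV{\mathbf{V}}
\def\Pn{\mathbb{P}_n}
\def\PEN{\mathrm{PEN}_\lambda}
\def\NULL{\mathrm{NULL}}
\def\SUPP{\mathrm{SUPP}}
\def\Leb{\mathrm{Leb}}

\begin{document}

\title{Locally sparse estimation for asynchronous longitudinal data:\\ a corrected convergence rate with a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhong, Zhang and Zhang (arXiv:2206.04315) estimate a generalized varying coefficient model from asynchronous data by a penalized kernel-weighted spline equation. Their main theorem asserts the uniform rate $n^{-1/2}K^{1/2}h^{-1/2}$, for $n$ subjects, $K$ knots and bandwidth $h$. We show that the theorem is false as stated. In an example satisfying all of its assumptions, every solution of the equation misses this rate by a factor of order at least $K^{1/2}$. We then give a short proof of a corrected theorem, under somewhat stronger design and moment conditions and with roughness parameters of order $O(K^{-4})$. With their tuning and their condition on the penalty, some solution has uniform error $O_p(n^{-1/2}Kh^{-1/2})$ and $L^2$ error $O_p(n^{-1/2}K^{1/2}h^{-1/2})$, apart from an explicit roughness bias. The example attains both bounds. The same solution recovers the zero set of the coefficient function in measure. If the sparseness parameter is $O(K^{-1/2})$, their condition on the penalty can be dropped at the price of one more error term.
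\end{abstract}

\section{Introduction}

In a generalized varying coefficient model \citep{HT}, a response process and a covariate process are related by
\begin{align}
E\{Y(t)\mid X(t)\}=g\{\beta_0(t)+\beta_1(t)X(t)\},\quad t\in[0,1], \label{model}
\end{align}
where the link $g$ is known, strictly increasing and twice continuously differentiable. This paper concerns the asymptotic theory of LocKer, the estimator that \citet{ZZZ} proposed for (\ref{model}) when $Y$ and $X$ are recorded at different times.

Two lines of work meet in that estimator. The first deals with asynchronous observation: \citet{CZF} paired each response with each covariate value of the same subject and weighted the pair by a kernel in the time difference. The second deals with local sparsity, that is, with coefficient functions that vanish on subintervals. For functional linear regression, \citet{Lin} extended the SCAD penalty of \citet{FL} to splines and showed that a local minimizer identifies the null region. \citet{ZZZ} combined the two techniques. Their Theorem 1 states that
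\begin{align}
\sup_t|\wh\beta_j(t)-\beta_j(t)|=O_p(n^{-1/2}K^{1/2}h^{-1/2}),\quad j=0,1, \label{claim}
\end{align}
and their Theorem 2 states that the zero set of $\wh\beta_1$ converges to that of $\beta_1$. We refer throughout to the arXiv text of June 2022, and call its eight assumptions Z1--Z8. We have not examined its supplementary proofs or the theorems of the later journal version \citep{ZZZ24}, and make no claim about them.

We do not prove (\ref{claim}), because it is false. What we prove has three parts. First, Proposition \ref{PropEx} refutes (\ref{claim}) under Z1--Z8, for every solution of the estimating equation. The cause is the familiar boundary bias of kernel weights \citep{FG}. Second, Theorem \ref{ThCons} and Corollary \ref{Cor} give the corrected statement. Up to a roughness bias, the rate in (\ref{claim}) holds in $L^2$, and it holds uniformly after $K^{1/2}$ is replaced by $K$. These are existence results. They use somewhat stronger design and moment conditions, and roughness parameters of order $O(K^{-4})$; the differences are listed in Section \ref{SecTheory}. Third, Theorem \ref{ThSpar} gives sparsistency under the same conditions, including for functions that vanish on some subintervals but not everywhere. Such functions turn out to be excluded by Z3 when $h$ and $K$ have the exact orders given in Z7.

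The proof is short for two reasons. The correct uniform rate already follows from a Euclidean bound on the spline coefficients, so one second-moment inequality does all the probabilistic work, and no within-subject covariance has to be expanded. Also, the SCAD penalty never has to be approximated. We minimize the loss plus a multiple of the number of knot intervals on which the fitted slope is nonzero. On every interval the result is either zero or so large that SCAD is flat there.

Several ingredients are borrowed. Bounding a spline estimator by convexity and then passing from $L^2$ to the supremum norm is the method of \citet{Huang} and \citet{HS}. Verifying that an estimator restricted to the true support is a local minimizer of the full criterion is standard for concave penalties \citep{FLv}. Connections between $\ell_0$ and concave penalties were developed for linear regression by \citet{ZZ} and \citet{SBA}. We adapt that idea to overlapping groups of spline coefficients.

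Section \ref{SecMethod} defines the estimator, Section \ref{SecTheory} states the theorems, and Section \ref{SecEx} gives the counterexample. Section \ref{SecDisc} discusses what remains open. All proofs are in the Supplementary Material at the end.

\section{Methodology}\label{SecMethod}

\subsection{Estimating equation}

The $n$ subjects are independent and identically distributed, with jointly measurable processes $X_i$ and $Y_i$. Subject $i$ provides $Y_i(T_{ij})$, $j\le L_i$, and $X_i(S_{ik})$, $k\le M_i$. Let $N_i$ be the counting measure of the pairs $(T_{ij},S_{ik})$, and let $N_0=\sum_iL_iM_i$. For a kernel $W$ put $W_h(u)=W(u/h)/h$. If $f(t,s)$ is a function of $(X,Y,t,s)$ and $f_i$ is its value for subject $i$, write
\[
\Pn f=\frac1n\sum_{i=1}^n\iint W_h(t-s)f_i(t,s)\,dN_i(t,s).
\]

Take $K$ equally spaced interior knots and put $\Delta=1/(K+1)$. The closed intervals $I_m=[(m-1)\Delta,m\Delta]$, $m\le K+1$, are called \emph{cells}. Let $\bB=(B_1,\dots,B_L)^\top$, $L=K+d+1$, be the usual B-spline basis of degree $d$. A vector $\gamma=(\gamma^{(0)\top},\gamma^{(1)\top})^\top$ represents the intercept $\bB^\top\gamma^{(0)}$ and the slope $\bB^\top\gamma^{(1)}$. Define
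\[
D(s)=\{\bB(s)^\top,X(s)\bB(s)^\top\}^\top,\qquad \bV=\int_0^1\bB''\bB''^\top,\qquad \bV_\rho=\mathrm{diag}(\rho_0\bV,\rho_1\bV),
\]
where $\rho_0,\rho_1\ge0$ are the roughness parameters. The LocKer equation is
\begin{align}
\frac n{N_0}\Pn\big[D(s)\{Y(t)-g(D(s)^\top\gamma)\}\big]-\bV_\rho\gamma-\nabla\PEN(\gamma)=0. \label{EE}
\end{align}
With $G'=g$, its first two terms are $-\nabla Q(\gamma)$ for the convex function
\[
Q(\gamma)=\frac n{N_0}\Pn\big[G(D(s)^\top\gamma)-Y(t)D(s)^\top\gamma\big]+\frac12\gamma^\top\bV_\rho\gamma .
\]
A solution $\wh\gamma$ gives the estimates $\wh\beta_j=\bB^\top\wh\gamma^{(j)}$.

\subsection{Sparseness penalty}

The penalty acts on the root mean square of the slope in each cell:
\[
\PEN(\gamma)=\frac12\sum_{m=1}^{K+1}p_\lambda\{u_m(\gamma)\},\qquad u_m(\gamma)=\Big\{\Delta^{-1}\int_{I_m}(\bB^\top\gamma^{(1)})^2\Big\}^{1/2}.
\]
Here $p_\lambda$ is the SCAD function with parameter $a>2$. It equals $\lambda u$ on $[0,\lambda]$ and is constant on $[a\lambda,\infty)$. If no $u_m(\gamma)$ vanishes, $\nabla\PEN(\gamma)$ is the term $\mathbf U\gamma$ of \citet{ZZZ} at a fixed point of their iteration. A cell with $u_m(\gamma)=0$ contributes a subgradient of $\lambda u_m/2$. Thus every local minimizer of $Q+\PEN$ solves (\ref{EE}).

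This criterion is not convex. As in \citet{FL} and \citet{Lin}, our theorems therefore assert the existence of a good local minimizer.

\section{Theoretical results}\label{SecTheory}

Let $Z(s)=(1,X(s))^\top$, $\eta(s)=\beta_0(s)+\beta_1(s)X(s)$ and $\rho=\max(\rho_0,\rho_1)$. We write $|\cdot|$ for the Euclidean norm and $\Leb$ for Lebesgue measure. The zero set of a function $f$ is $\NULL(f)$, and its complement is $\SUPP(f)$. Positive constants $c,C$ do not depend on $n$ and may change from line to line.

\begin{assumption}\label{A1}
For an integer $p'$ and some $\nu\in(0,1]$, the derivatives $\beta_0^{(p')}$ and $\beta_1^{(p')}$ are H\"older continuous of order $\nu$. The number $r=p'+\nu$ satisfies $3/2<r\le d$.
\end{assumption}

\begin{assumption}\label{A2}
The observation times are independent of $(X_i,Y_i)$, and $E\{dN_i(t,s)\}=\mu(t,s)\,dt\,ds$, where $\mu$ is Lipschitz and $\mu(t,t)>0$ for all $t$. In addition, $E\{L_iM_i\,dN_i(t,s)\}\le C\,dt\,ds$.
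\end{assumption}

\begin{assumption}\label{A3}
The function $\phi(t,s)=E\{Z(s)Y(t)\}$ is twice continuously differentiable on $[0,1]^2$, and $\sup_{t,s}E\{|Z(s)|^2Y(t)^2\}<\infty$.
\end{assumption}

\begin{assumption}\label{A4}
For some $\epsilon_0>0$, let $\underline g(s)$ and $\overline g(s)$ be the minimum and maximum of $g'(x)$ over $|x-\eta(s)|\le\epsilon_0\{1+|X(s)|\}$. For all $s$,
\[
E\{\underline g(s)Z(s)Z(s)^\top\}\succeq cI,\qquad E\{\overline g(s)^2|Z(s)|^4\}\le C.
\]
\end{assumption}

\begin{assumption}\label{A5}
The kernel $W$ is a symmetric density with $\int z^2W(z)\,dz<\infty$ and $\int W^2<\infty$.
\end{assumption}

\begin{assumption}\label{A6}
Put $q=\max(1,7/2-r)$ and
\[
\alpha_n=(nh)^{-1/2}+h^2+K^{-r-1/2}+\rho K^q .
\]
Then $K\alpha_n\to0$, $\rho K^4=O(1)$, $\lambda\to0$ and $\alpha_n+K^{-r}=o(\lambda)$.
\end{assumption}

\begin{assumption}\label{A7}
Either {\rm(a)} $\Leb\{t:0<|\beta_1(t)|\le\lambda\}=o(K^{-1})$, or {\rm(b)} $K\lambda^2=O(1)$.
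\end{assumption}

Assumptions \ref{A1} and \ref{A5} are Z1 and Z8. Assumption \ref{A3} follows from Z4 when the conditional mean and variance of $Y(t)$, given the whole covariate path, depend only on $X(t)$. Assumptions \ref{A6} and \ref{A7}(a) take the place of Z7 and Z3; see Corollary \ref{Cor}. Beyond this, our conditions go further than those of \citet{ZZZ} in four places.
\begin{itemize}
\item The positivity in Assumptions \ref{A2} and \ref{A4} is a uniform version of that in Z2 and Z6.
\item The last bound in Assumption \ref{A2} replaces the conditional intensity in Z2, which does not describe two pairs sharing an observation time. The bound holds if $L_iM_i$ is bounded. It also holds if the times are independent and uniform given the counts and $E(L_iM_i)^2<\infty$.
\item The moment bound in Assumption \ref{A4} is that of Z5 with the maximum taken inside the expectation. Assumption \ref{A4} holds, for instance, if $g'>0$, $X$ is bounded and $\inf_s\mathrm{var}\,X(s)>0$.
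\item We require $\rho K^4=O(1)$. This follows from Z7 when $r\ge2.7$.
\end{itemize}

Call a cell \emph{null} if it contains infinitely many zeros of $\beta_1$. Given a constant $A$, call a cell \emph{weak} if it is not null and $|\beta_1|\le A\lambda$ throughout it. Let $w_n$ be the number of weak cells.

\begin{theorem}\label{ThCons}
Under Assumptions \ref{A1}--\ref{A7}, there are a constant $A$ and a random vector $\wh\gamma$ with the following properties. With probability tending to one, $\wh\gamma$ is a strict local minimizer of $Q+\PEN$, and hence solves (\ref{EE}). For $j=0,1$,
\[
\|\wh\beta_j-\beta_j\|_\infty=O_p(\epsilon_n),\qquad \|\wh\beta_j-\beta_j\|_2=O_p(K^{-1/2}\epsilon_n),
\]
where $\epsilon_n=K\alpha_n+\lambda w_n^{1/2}\to0$. Moreover $w_n=o(K)$, and under Assumption \ref{A7}{\rm(a)}, $w_n=0$ for all large $n$.
\end{theorem}

The next statement specializes Theorem \ref{ThCons} to the setting of (\ref{claim}). Condition (\ref{Z7}) is Z7 with the orders of $h$ and $K$ read as exact, and (\ref{Z3}) is the first integral condition of Z3.

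\begin{corollary}\label{Cor}
Let Assumptions \ref{A1}--\ref{A5} hold, and suppose that
\begin{gather}
h\asymp n^{-1/5},\quad K\asymp n^{\frac4{5(1+2r)}},\quad \rho=o(n^{-1/2}),\quad \lambda\to0,\quad \lambda(nh/K)^{1/2}\to\infty, \label{Z7}\\
\int_{\SUPP(\beta_1)}p_\lambda'(|\beta_1|)^2=O(n^{-1}K^{-3}). \label{Z3}
\end{gather}
If $r<2.7$, suppose also that $\rho K^4=O(1)$. Then Assumptions \ref{A6} and \ref{A7}{\rm(a)} hold, and the estimator of Theorem \ref{ThCons} satisfies
\begin{align*}
\|\wh\beta_j-\beta_j\|_\infty&=O_p(n^{-1/2}Kh^{-1/2}+\rho K^{q+1}),\\
\|\wh\beta_j-\beta_j\|_2&=O_p(n^{-1/2}K^{1/2}h^{-1/2}+\rho K^{q+1/2}).
\end{align*}
The terms in $\rho$ can be omitted if $r\ge7/2$.
\end{corollary}

The same estimator identifies the zero set.

\begin{theorem}\label{ThSpar}
Under Assumptions \ref{A1}--\ref{A7}, the estimator of Theorem \ref{ThCons} can be chosen so that, for every $\varepsilon>0$, the following holds with probability tending to one: $\wh\beta_1$ vanishes at every non-isolated zero of $\beta_1$, and has no zero where $|\beta_1|\ge\varepsilon$. Consequently,
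\[
\Leb\{\NULL(\wh\beta_1)\,\triangle\,\NULL(\beta_1)\}=\Leb\{\SUPP(\wh\beta_1)\,\triangle\,\SUPP(\beta_1)\}\to0
\]
in probability, where $\triangle$ denotes symmetric difference.
\end{theorem}

By Lemma \ref{LemZero} below, Assumption \ref{A1} together with (\ref{Z7}) and (\ref{Z3}) forces $\beta_1$ to be identically zero or to have finitely many zeros. Locally sparse functions enter through Assumption \ref{A7}(b), which puts no restriction on $\beta_1$.

\section{A counterexample}\label{SecEx}

Consider the following setting.
\begin{itemize}
\item Model: $g(x)=x$, and $X(t)\equiv X$ equals $\pm1$ with equal probabilities. The response is $Y(t)=t(1-t)+X+\zeta$, with $\zeta$ standard normal and independent of $X$. Thus $\beta_0(t)=t(1-t)$ and $\beta_1\equiv1$.
\item Observation times: $L_i=M_i=\ell$ for a fixed $\ell\ge1$. All times are independent and uniform on $[0,1]$, and independent of the processes.
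\item Tuning: $d=r=3$, $h=n^{-1/5}$ and $K=\lceil n^{4/35}\rceil$. The kernel is any kernel allowed by Assumption \ref{A5}, and $\rho_0,\rho_1,\lambda$ are any sequences allowed by (\ref{Z7}).
\end{itemize}
Z1, Z7 and Z8 hold by construction. The intensity and the conditional intensity in Z2 are the constants $\ell^2$ and $(\ell-1)^2$. The integrals of $p_\lambda'(|\beta_1|)^2$ and $p_\lambda''(|\beta_1|)^2$ in Z3 vanish once $a\lambda<1$. The expectations in Z4 and Z5 are polynomials in values of the coefficient functions, so they are smooth and bounded whenever those functions are. Z6 holds because $X$ takes two values. The hypotheses of Corollary \ref{Cor} hold as well, so (\ref{EE}) has a solution with probability tending to one.

\begin{proposition}\label{PropEx}
In this setting there is a constant $c>0$ such that, with probability tending to one, every solution of (\ref{EE}) satisfies
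\begin{align*}
\textstyle\sum_{j=0}^1\|\wh\beta_j-\beta_j\|_\infty&\ge c\,(n^{-1/2}Kh^{-1/2}+\rho_0K^2),\\
\textstyle\sum_{j=0}^1\|\wh\beta_j-\beta_j\|_2&\ge c\,(n^{-1/2}K^{1/2}h^{-1/2}+\rho_0K^{3/2}).
\end{align*}
\end{proposition}

The uniform error is thus of order at least $n^{-10/35}$, whereas (\ref{claim}) asserts $O_p(n^{-12/35})$. Since $q=1$ here, both bounds of Corollary \ref{Cor} are attained when $\rho_0=\rho_1$. The choice $\rho_0=n^{-1/2}/\log n$ makes the roughness terms dominant, so they cannot be dropped in general.

\section{Conclusion and discussion}\label{SecDisc}

The uniform rate (\ref{claim}) fails under Z1--Z8. Under the conditions of Corollary \ref{Cor}, and apart from the roughness bias, it is a valid $L^2$ rate, and the uniform rate is larger by the factor $K^{1/2}$. The example shows that this factor cannot be reduced. Consistency and sparsistency both come from a single auxiliary minimization.

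That minimization uses the true coefficient functions and is only a device of proof. We do not show that the iterative algorithm of \citet{ZZZ} finds the resulting solution. We also do not treat the case $\rho K^4\to\infty$, which Z7 permits when $r<2.7$. Finally, the counterexample works in the first cell, and faster uniform rates may hold away from the boundary.

\section*{Supplementary Material}

\subsection*{S1\quad Preliminaries}

We use four standard facts about splines. Let $J_m$ index the entries $\gamma^{(1)}_m,\dots,\gamma^{(1)}_{m+d}$ of $\gamma$. These are the slope coefficients that are active on $I_m$.
\begin{itemize}
\item[(B1)] The $B_l$ are nonnegative and sum to one. Hence $|\bB(s)|\le1$ and $\|\bB^\top v\|_\infty\le\max_l|v_l|$.
\item[(B2)] There is $c_0>0$, depending only on $d$, such that
\[
c_0|\gamma_{J_m}|\le u_m(\gamma)\le\max_{I_m}|\bB^\top\gamma^{(1)}|\le|\gamma_{J_m}|.
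\]
Indeed, the active B-splines are linearly independent on $I_m$, and only finitely many knot configurations occur after rescaling. Summing over cells gives $c\Delta|v|^2\le\|\bB^\top v\|_2^2\le C\Delta|v|^2$.
\item[(B3)] A polynomial $f$ of degree at most $d$ satisfies Markov's inequality $\max_{I_m}|f^{(k)}|\le C\Delta^{-k}\max_{I_m}|f|$, $k=1,2$. With (B2), this gives $0\preceq\bV\preceq C\Delta^{-3}I$.
\item[(B4)] Under Assumption \ref{A1}, each $\beta_j$ is within $CK^{-r}$ of a spline of degree $d$ in the supremum norm \citep[Chapter XII, Jackson-type theorem]{deBoor}.
\end{itemize}

\begin{lemma}\label{LemZero}
Suppose that Assumption \ref{A1} holds, $\lambda\to0$ and $K^{-r}=o(\lambda)$. Fix $A>0$. Then $|\beta_1|\le CK^{-r}$ on every null cell, and $w_n=o(K)$. Under Assumption \ref{A7}{\rm(a)}, $\beta_1$ is identically zero or has finitely many zeros, and $w_n=0$ for all large $n$.
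\end{lemma}

\begin{proof}
Call a zero $t_0$ of $\beta_1$ \emph{flat} if the first $p'$ derivatives also vanish there. In that case $|\beta_1(t)|\le C|t-t_0|^r$ by Taylor's theorem. Otherwise $|\beta_1(t)|\asymp|t-t_0|^k$ near $t_0$ for some $k\le p'$, and $t_0$ is isolated. A null cell contains a non-isolated zero, which must be flat; this gives the first claim. The second follows from $w_n\Delta\le\Leb\{0<|\beta_1|\le A\lambda\}\to0$.

Now assume \ref{A7}(a). If $\beta_1\equiv0$, every cell is null, so let $\beta_1\not\equiv0$. The flat zeros form a closed proper subset of $[0,1]$. If this set is nonempty, one of its points is an endpoint of an open interval without flat zeros. That interval contains only countably many zeros, so $\Leb\{0<|\beta_1|\le\lambda\}\ge c\lambda^{1/r}$. This contradicts (a), because $\lambda^{1/r}K\to\infty$.

Hence all zeros are isolated, and there are finitely many. For a zero of order $k$, (a) gives $\lambda^{1/k}=o(\Delta)$. On every cell near that zero, $\max|\beta_1|\ge c\Delta^k$, which eventually exceeds $A\lambda$. Away from the zeros, $|\beta_1|\ge c$. So eventually no cell is weak.
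\end{proof}

Choose splines as in (B4). By Lemma \ref{LemZero} and (B2), the slope coefficients that are active on a null cell are $O(K^{-r})$. Set them to zero. By (B1), this gives a nonrandom $\gamma^*$ whose splines $\beta_j^*$ satisfy
\begin{align}
\|\beta_j^*-\beta_j\|_\infty\le CK^{-r},\qquad \beta_1^*\equiv0\text{ on every null cell}. \label{star}
\end{align}
Let $\mathcal B=\{\gamma:|\gamma-\gamma^*|\le\epsilon_0/2\}$ and $\xi=\nabla Q(\gamma^*)$. Note that Assumption \ref{A6} implies $K\to\infty$ and $h\to0$.

\begin{lemma}\label{LemQ}
Under Assumptions \ref{A1}--\ref{A6}, $|\xi|=O_p(\alpha_n)$. Moreover, there are constants $c_1,c_2>0$ such that, with probability tending to one,
\begin{align}
c_1\Delta I\preceq\nabla^2Q(\gamma)\preceq c_2\Delta I\quad\text{for all }\gamma\in\mathcal B. \label{hess}
\end{align}
\end{lemma}

\begin{proof}
The law of large numbers gives $N_0/n\to\iint\mu\in(0,\infty)$, so the factor $n/N_0$ affects only constants. Let $f$ take values in a Euclidean space, with $\sup_{t,s}E|f(t,s)|^2\le C$. Subject $i$ contributes $L_iM_i$ terms to $\Pn f$. By the Cauchy--Schwarz inequality and Assumptions \ref{A2} and \ref{A5},
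\begin{align}
E|\Pn f-E\Pn f|^2\le\frac1nE\Big\{L_1M_1\iint W_h(t-s)^2|f_1(t,s)|^2\,dN_1(t,s)\Big\}\le\frac C{nh}. \label{var}
\end{align}
The constant does not depend on the dimension of the space. We also have $|D(s)|\le|Z(s)|$ by (B1).

\emph{The Hessian.} For large $n$ and $\gamma\in\mathcal B$, (B1) and (\ref{star}) give $\underline g(s)\le g'(D(s)^\top\gamma)\le\overline g(s)$. So $\Pn[g'(D^\top\gamma)DD^\top]$ lies between $\underline H=\Pn[\underline gDD^\top]$ and $\overline H=\Pn[\overline gDD^\top]$. Now
\[
v^\top E(\underline H)v=\int_0^1\Big\{\int_0^1W_h(t-s)\mu(t,s)\,dt\Big\}E\big[\underline g(s)\{D(s)^\top v\}^2\big]\,ds,
\]
and likewise for $\overline H$. The inner integral is bounded above. It is also at least $\mu(s,s)\int_0^{1/(2h)}W-Ch$, which is bounded away from zero for large $n$. By Assumption \ref{A4} and (B2), the eigenvalues of $E\underline H$ and $E\overline H$ therefore lie in $[c\Delta,C\Delta]$. By (\ref{var}) in the Frobenius norm, $\underline H$ and $\overline H$ differ from their means by $O_p\{(nh)^{-1/2}\}=o_p(\Delta)$. Finally $0\preceq\bV_\rho\preceq C\Delta I$, by (B3) and $\rho K^4=O(1)$. This proves (\ref{hess}).

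\emph{The gradient.} Write $-\xi=(n/N_0)(\xi_1+\xi_2)-\bV_\rho\gamma^*$, where
\[
\xi_1=\Pn\big[D(s)\{Y(t)-g(\eta(s))\}\big],\qquad \xi_2=\Pn\big[D(s)\{g(\eta(s))-g(D(s)^\top\gamma^*)\}\big].
\]
By (\ref{model}) and Jensen's inequality, $E\{|Z(s)|^2g(\eta(s))^2\}\le E\{|Z(s)|^2Y(s)^2\}$. So Assumption \ref{A3} and (\ref{var}) give $|\xi_1-E\xi_1|=O_p\{(nh)^{-1/2}\}$. By (\ref{model}) again, $E\xi_1=\int_0^1b(s)\otimes\bB(s)\,ds$, where
\begin{align*}
b(s)&=\int_0^1W_h(t-s)\mu(t,s)\{\phi(t,s)-\phi(s,s)\}\,dt\\
&=\mu(s,s)\,\partial_1\phi(s,s)\int_{-s}^{1-s}uW_h(u)\,du+O(h^2)
\end{align*}
uniformly in $s$. By symmetry of $W$, only values with $|u|>\min(s,1-s)$ contribute to the last integral. For each $u$, the set of such $s$ has measure at most $2|u|$. Hence
\[
|E\xi_1|\le\int_0^1|b(s)|\,ds\le C\int u^2W_h(u)\,du+Ch^2\le Ch^2.
\]

Next, $|g(\eta)-g(D^\top\gamma^*)|\le CK^{-r}\,\overline g\,|Z|$ by (\ref{star}). The Cauchy--Schwarz inequality gives
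\[
|\xi_2|\le CK^{-r}\sup_{|v|=1}(v^\top\overline Hv)^{1/2}\,\big(\Pn[\overline g|Z|^2]\big)^{1/2}=O_p(K^{-r-1/2}).
\]

For the roughness term, let $P_l$ be the Taylor polynomial of $\beta_j$ of degree $\min(p',2)$ at a point of the support of $B_l$. On that support $|\beta_j^*-P_l|\le CK^{-\min(r,3)}$. Then (B3) gives $|(\beta_j^*)''-P_l''|\le CK^{2-\min(r,3)}$ there, and also $\int|B_l''|\le CK$. Since $P_l''$ is a bounded constant,
\[
(\bV\gamma^{*(j)})_l=\int_0^1B_l''(\beta_j^*)''=P_l''\{B_l'(1)-B_l'(0)\}+O(K^{3-\min(r,3)}).
\]
The first term is $O(K)$ and is zero for all but at most $2(d+1)$ values of $l$. So $|\bV_\rho\gamma^*|\le C\rho(K+K^{7/2-\min(r,3)})\le C\rho K^q$. Adding the bounds gives $|\xi|=O_p(\alpha_n)$.
\end{proof}

\subsection*{S2\quad Proof of Theorem \ref{ThCons}}

Work on the event (\ref{hess}), with $n$ large. Put
\[
c_3=c_2a^2/c_0^2,\qquad A^2=16(d+1)c_3/c_1,\qquad \tau=c_3\Delta\lambda^2.
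\]
Lemma \ref{LemZero} gives the claims about $w_n$. With Assumptions \ref{A6} and \ref{A7}, it also gives $\epsilon_n\to0$.

Let $\mathcal N(\gamma)=\#\{m:u_m(\gamma)>0\}$. Define $\wh\gamma$ as a minimizer of
\begin{align}
Q(\gamma)+\tau\mathcal N(\gamma)\quad\text{over}\quad\{\gamma\in\mathcal B:\gamma_{J_m}=0\text{ for every null cell }I_m\}. \label{aux}
\end{align}
The set is compact and contains $\gamma^*$, and the objective is lower semicontinuous, so a minimizer exists. By strict convexity of $Q$, there is at most one minimizer for each pattern of vanishing cells. Ties between patterns are broken by a fixed rule. Write $e=\wh\gamma-\gamma^*$.

\emph{Step 1: the error bound.} Comparing $\wh\gamma$ with $\gamma^*$ in (\ref{aux}) and using (\ref{hess}), we get
\[
\tfrac12c_1\Delta|e|^2\le|\xi||e|+\tau\{\mathcal N(\gamma^*)-\mathcal N(\wh\gamma)\}.
\]
The difference in braces is at most the number of cells on which $\wh\beta_1\equiv0$ but $\beta_1^*\not\equiv0$. Such a cell is not null. If it is not weak either, then (B2), (\ref{star}) and $K^{-r}=o(\lambda)$ give
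\[
|e_{J_m}|=|\gamma^*_{J_m}|\ge\max_{I_m}|\beta_1^*|\ge A\lambda/2.
\]
Since $\sum_m|e_{J_m}|^2\le(d+1)|e|^2$, the difference is at most $w_n+4(d+1)|e|^2/(A\lambda)^2$. By the choice of $A$,
\[
\tfrac14c_1\Delta|e|^2\le|\xi||e|+c_3\Delta\lambda^2w_n,\qquad\text{so}\qquad |e|\le C(K|\xi|+\lambda w_n^{1/2})=O_p(\epsilon_n).
\]
Both rates now follow from (B1), (B2) and (\ref{star}), because $K^{-r}\le K^{-1/2}\epsilon_n$. Moreover,
\[
|\nabla Q(\wh\gamma)|\le|\xi|+c_2\Delta|e|=O_p(\alpha_n+\lambda\Delta^{1/2})=o_p(\lambda).
\]
We may therefore assume from now on that $|e|\le\epsilon_0/4$ and $|\nabla Q(\wh\gamma)|\le c_0\lambda/2$.

\emph{Step 2: the fitted slope is zero or large on each cell.} Let $\mathcal Z$ be the union of the sets $J_m$ with $u_m(\wh\gamma)=0$. By (B2), $\wh\gamma_{\mathcal Z}=0$. A small change in a coordinate outside $\mathcal Z$ is feasible in (\ref{aux}) and does not increase $\mathcal N$. Therefore
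\begin{align}
\partial_lQ(\wh\gamma)=0\quad\text{for all }l\notin\mathcal Z. \label{foc}
\end{align}
Suppose that $0<u_m(\wh\gamma)\le a\lambda$ for some $m$, and replace the block $\wh\gamma_{J_m}$ by zero. The block has norm at most $a\lambda/c_0\le\epsilon_0/4$, so the new point is feasible. Only coordinates outside $\mathcal Z$ change. By (\ref{foc}) and (\ref{hess}), $Q$ increases by at most $\frac12c_2\Delta(a\lambda/c_0)^2=\tau/2$. But $\mathcal N$ decreases by at least one, which contradicts minimality. Hence every $u_m(\wh\gamma)$ is either zero or larger than $a\lambda$.

\emph{Step 3: local minimality.} Let $v\in\mathbb R^{2L}$ be nonzero and sufficiently small. By Step 2, adding $v$ to $\wh\gamma$ changes the penalty only on the cells where $u_m(\wh\gamma)=0$. So (B2) gives
\[
\PEN(\wh\gamma+v)-\PEN(\wh\gamma)=\frac\lambda2\sum_{m:\,u_m(\wh\gamma)=0}u_m(v)\ge\frac{c_0\lambda}2|v_{\mathcal Z}|.
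\]
By (\ref{hess}), (\ref{foc}) and the bound on the gradient from Step 1,
\[
Q(\wh\gamma+v)-Q(\wh\gamma)\ge-\frac{c_0\lambda}2|v_{\mathcal Z}|+\frac{c_1\Delta}2|v|^2.
\]
The sum of the two increments is positive. Thus $\wh\gamma$ is a strict local minimizer of $Q+\PEN$ on $\mathbb R^{2L}$. \qed

\subsection*{S3\quad Proofs of Theorem \ref{ThSpar} and Corollary \ref{Cor}}

\begin{proof}[Proof of Theorem \ref{ThSpar}]
Take $\wh\gamma$ from (\ref{aux}). Every non-isolated zero of $\beta_1$ lies in a null cell, where $\wh\beta_1\equiv0$. If $\wh\beta_1(t)=0$, then $|\beta_1(t)|\le\|\wh\beta_1-\beta_1\|_\infty=o_p(1)$. This proves the first assertion. The isolated zeros are countable. So, with probability tending to one, the symmetric difference has measure at most $\Leb\{0<|\beta_1|<\varepsilon\}$. This bound tends to zero as $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
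Under (\ref{Z7}), we have $(nh)^{-1/2}\asymp h^2\asymp K^{-r-1/2}\asymp n^{-2/5}$ and $K=O(n^{1/5})$. In particular $K^{-r}\asymp K^{1/2}n^{-2/5}=o(\lambda)$. Since $p_\lambda'=\lambda$ on $(0,\lambda]$, condition (\ref{Z3}) gives
\[
\Leb\{0<|\beta_1|\le\lambda\}=O(n^{-1}K^{-3}\lambda^{-2})=o(hK^{-4}),
\]
which implies Assumption \ref{A7}(a).

If $r\ge2.7$, then $K^4=O(n^{1/2})$, so $\rho K^4=O(1)$ in every case. Hence
\[
\rho K^q=O(n^{-1/2}K+K^{-r-1/2})=O(K^{1/2}n^{-2/5}).
\]
It follows that $\alpha_n=O(K^{1/2}n^{-2/5})=o(\lambda)$ and $K\alpha_n=O(n^{-1/10})$, so Assumption \ref{A6} holds. Now apply Theorem \ref{ThCons} with $w_n=0$ and $\alpha_n\asymp(nh)^{-1/2}+\rho K^q$. If $r\ge7/2$, then $q=1$ and $K=O(n^{1/10})$, so $\rho K^q=o(n^{-2/5})$.
\end{proof}

\subsection*{S4\quad Proof of Proposition \ref{PropEx}}

In this setting $N_0=n\ell^2$, $(nh)^{-1/2}=h^2$, $h/\Delta\to0$ and $\rho_0K^4\to0$. The first B-spline is $B_1(s)=(1-s/\Delta)_+^3$, so $B_1''\ge0$ and $\int B_1''=3/\Delta$. For any solution, put $e_j=\wh\beta_j-\beta_j$ and $\mathcal E=\max_{I_1}|e_0|+\max_{I_1}|e_1|$.

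The coordinate of (\ref{EE}) belonging to $\gamma_1^{(0)}$ does not involve the sparseness penalty. Since $\beta_0''=-2$, it reads
\begin{align}
\ell^{-2}\Pn\big[B_1(s)\{e_0(s)+Xe_1(s)\}\big]+\rho_0\int B_1''e_0''=R_n+6\rho_0/\Delta, \label{first}
\end{align}
where $R_n=\ell^{-2}\Pn[B_1(s)\{\beta_0(t)-\beta_0(s)+\zeta\}]$.

\emph{The right side.} We have $\beta_0(t)-\beta_0(s)=(1-2s)(t-s)-(t-s)^2$. Using the symmetry of $W$ and substituting $s=hx$, we obtain
\[
ER_n=h^2\int_0^{\Delta/h}(1-2hx)B_1(hx)\int_x^{1/h-x}zW(z)\,dz\,dx+O(\Delta h^2).
\]
The integrand in $x$ is dominated by $\int_x^\infty zW(z)\,dz$, and converges to it because $h/\Delta\to0$. So
\[
h^{-2}ER_n\to\int_0^\infty z^2W(z)\,dz>0.
\]
Since $B_1$ is supported on $I_1$, the computation in (\ref{var}) gives $\mathrm{var}\,R_n\le C\Delta/(nh)=o(h^4)$. Thus $R_n\ge ch^2$ with probability tending to one.

\emph{The left side.} The variable $\ell^{-2}\Pn[B_1(s)]$ has mean at most $\Delta$ and variance at most $C\Delta/(nh)=o(\Delta^2)$. It is therefore at most $2\Delta$ with probability tending to one. On $I_1$ each $e_j$ is a polynomial of degree at most three, so (B3) gives $|\int B_1''e_0''|\le C\Delta^{-3}\mathcal E$. Hence the left side of (\ref{first}) is at most $(2\Delta+C\rho_0\Delta^{-3})\mathcal E\le3\Delta\mathcal E$ for large $n$.

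Neither of the two events depends on the solution. On their intersection, every solution satisfies $\mathcal E\ge c(Kh^2+\rho_0K^2)$, which is the first bound. The second follows from $\|e_j\|_2\ge c\Delta^{1/2}\max_{I_1}|e_j|$, which holds by (B2). \qed

\end{document}
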